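\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\R{\mathbb R}
\def\C{\mathbb C}
\def\Prob{\mathop{\mathsf{Prob}}}
\def\bfE{{\mathbf E}}
\def\Oh{{\cal O}}
\def\MM{{\mathscr M}}
\def\RR{{\mathscr R}}
\def\cc{{\boldsymbol c}}
\def\ce{{\boldsymbol c}_{\mathsf{eig}}}
\def\cs{{\boldsymbol c}_{\mathsf{sv}}}
\def\cd{{\boldsymbol c}_{\mathsf{det}}}
\def\rt{^{\mathsf T}}
\def\diag{\mathop{\mathrm{diag}}}

\begin{document}

\title{\bf Componentwise condition of the eigenvalues and singular values
of random sparse matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\footnotesize {\bf Abstract.\quad}
Fix any pattern of zeros in an $n\times n$ matrix and let the other entries
be independent real standard Gaussians. We show that the expected logarithm
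of the componentwise condition number of the nonzero eigenvalues, and of the
nonzero singular values, is at most $2\log n+\Oh(\log\log n)$. For both
problems we construct patterns attaining this bound up to $\Oh(\log\log n)$.}
\end{quote}

\section{Introduction}

J.~Demmel and W.~Kahan~\cite{DK} showed that the entries of a bidiagonal
matrix determine all its singular values, however tiny, to high relative
accuracy. Demmel and W.~Gragg~\cite{DG} then found all the patterns of zeros
with this property. Their answer is restrictive:
\begin{quote}
{\sl A pattern guarantees that small relative changes in the entries cause
small relative changes in the singular values only if its bipartite graph
is a forest.}
\end{quote}

The determinant is just as fragile in the worst case. Yet D.~Cheung and
F.~Cucker~\cite{CC09} proved that it is well conditioned on the average for
{\em every} pattern $S$ of nonzero positions. If the entries in $S$ are
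standard Gaussians, the expected logarithm of its componentwise condition
number is at most $2\log|S|+\Oh(1)$. Cramer's rule carries this result over
to matrix inversion and linear systems, and a smoothed version appears
in~\cite{CC15}.

Now the determinant is the product of the eigenvalues and, up to sign, of the
singular values. We ask whether each {\em factor} is well conditioned as well,
and how bad the worst pattern can be. A bound for the product does not decide
this, since two factors can move quickly in opposite directions. Neither does
normwise theory: D.~Viswanath and L.N.~Trefethen~\cite{VT} showed that a
Gaussian triangular matrix has $\sigma_{\max}/\sigma_{\min}=2^{n+o(n)}$.

The closest deterministic work is~\cite{DGESVD}, which ties the accuracy of
singular values to that of the minors met in Gaussian elimination with
complete pivoting. The probabilistic bounds we know of are normwise. For
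eigenvalues they need noise in every entry~\cite{BGKS,JSS} or complex noise in
randomly chosen entries~\cite{SSZ}. For the smallest singular value they need
a well connected pattern or a large diagonal shift~\cite{Cook,RZ}. We know of
no earlier average bound, valid for all patterns, for the componentwise
condition of either problem.

Let $\ce(A)$ and $\cs(A)$ be the componentwise condition numbers of the
nonzero eigenvalues and of the nonzero singular values of $A$. Each is the
largest first-order relative sensitivity found in the spectrum. For real
standard Gaussian entries, and for $\cc$ equal to either of them, we prove
\begin{equation}\label{eq:main}
  \max_{S}\ \bfE(\log_+\cc(A))=2\log n+\Oh(\log\log n).
\end{equation}
Thus the average case looks quite different from the worst:
\begin{quote}
{\sl Whatever the pattern, Gaussian entries determine all nonzero eigenvalues
and singular values with an average loss of $\Oh(\log n)$ digits.}
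\end{quote}

The coefficient $2$ does not come from dense matrices. For the singular values
of a full matrix it is at most $3/2$, and the same is true for the determinant
on any pattern (see Section~\ref{sec:final}). The extra $1/2$ is caused by
the zeros. They can spread the spectrum over about $\sqrt n$ widely separated
scales, each governed by a different minor, and one of these minors is then
likely to be nearly singular.

The two halves of~\eqref{eq:main} are Theorems~\ref{th:upper}
and~\ref{th:lower}. The upper bound is derived from a more general one,
Theorem~\ref{th:roots}, for roots of polynomials whose coefficients have degree
at most two in each row of $A$.

\section{Preliminaries}

Throughout, $n\geq3$, $[n]=\{1,\ldots,n\}$, logarithms are natural, and
$\log_+=\max(\log,0)$. The letter $C$ denotes positive absolute constants which
may change from line to line. The norm $\|\ \|$ is Euclidean for vectors and
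spectral for matrices.

For $S\subseteq[n]^2$, let $\MM_S$ be the space of real matrices vanishing
outside $S$. We write $A\in\RR_S$ when the entries in $S$ are independent
$N(0,1)$ and the others are zero. Let ${\cal B}(A,\delta)$ be the set of real
$A'$ with $|a'_{ij}-a_{ij}|\leq\delta|a_{ij}|$ for all $i,j$.

\begin{definition}\label{def:tame}
A polynomial $P(A,\lambda)$ with integer coefficients, in $\lambda$ and the
entries of $A\in\MM_S$, is {\em tame} if
\begin{description}
\item[(i)] it is monic in $\lambda$, of degree $r\leq n$;
\item[(ii)] it has degree at most $2$ in each row of $A$, and the moduli of
its coefficients add up to at most $(2n)^{3n}$;
\item[(iii)] for some $A\in\MM_S$ the roots of $P(A,\cdot)$ are nonzero and
simple.
\end{description}
\end{definition}

By (iii), neither $P(A,0)$ nor the discriminant vanishes identically. So for
almost all $A$ the roots $\lambda_1,\ldots,\lambda_r\in\C$ are nonzero, simple
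and locally analytic on $\MM_S$. Their {\em componentwise condition number},
in the sense of~\cite{CC09}, is
$$
 \cc(P,A)=\max_{k\leq r}\ \lim_{\delta\to0}\
 \sup_{A'\in{\cal B}(A,\delta)}
 \frac{|\lambda_k(A')-\lambda_k(A)|}{\delta|\lambda_k(A)|}.
$$
We set it to zero if $r=0$. Taylor's formula gives
\begin{equation}\label{eq:formula}
 \cc(P,A)\leq\max_{k\leq r}\sum_{(i,j)\in S}
 \left|\frac{a_{ij}}{\lambda_k}
 \frac{\partial\lambda_k}{\partial a_{ij}}\right|.
\end{equation}
Conversely, for any $k$, any partial sum whose terms are real before taking
moduli is a lower bound for $\cc(P,A)$. One just chooses the signs of the
perturbations.

Besides the Bernstein, Berry--Esseen and L\'evy inequalities, we use three
known facts.

\medskip\noindent{\bf (F1)}\quad
Let $f\neq0$ be a polynomial with integer coefficients and degree at most $D$,
and let $\xi$ be a standard Gaussian vector. Then, for $0<\varepsilon<1$,
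$$\Prob\{|f(\xi)|\leq\varepsilon^D\}\leq CD\varepsilon.$$
This is the Carbery--Wright inequality~\cite[Theorem~8]{CW} together with
$\bfE f^2\geq1$. The latter holds because a monomial of top degree keeps its
coefficient in the Hermite expansion.

\medskip\noindent{\bf (F2)}\quad
Let $g\in\C[\lambda]$ have highest and lowest nonzero coefficients $g_+,g_-$,
and let $\|g\|_1$ be the sum of the moduli of its coefficients. Landau's
inequality, applied to $g$ and to its reversal, gives
$$
 \sum_{\lambda\neq0,\ g(\lambda)=0}\bigl|\log|\lambda|\bigr|
 \leq\log\frac{\|g\|_1^2}{|g_+g_-|},
$$
where roots are counted with multiplicity.

\medskip\noindent{\bf (F3)}\quad
A standard Gaussian matrix $W$ of order $j$ satisfies
$\Prob\{\|W^{-1}\|\geq x\}\leq C\sqrt j/x$; see~\cite{SST}.

\section{Root Computation}

This section is devoted to the following estimate.

\begin{theorem}\label{th:roots}
Let $P$ be tame and $A\in\RR_S$. For all $t\geq2$,
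$$
 \Prob\{\cc(P,A)\geq t\}\leq C\,n\sqrt{|S|}\ \frac{\log^3(nt)}{t}.
$$
\end{theorem}

We will move one row of $A$ along a circle and bound the time during which
some root moves fast. A fast root either is near a collision or sweeps out a
large area when the time is made complex. The first lemma balances these two
effects at each scale of $|\lambda|$. Its tool is the classical length--area
method~\cite{Ahlfors}.

Put $w(\lambda)=1+\bigl|\log|\lambda|\bigr|$ and
$U=\{z\in\C\mid\mathrm{dist}(z,[0,1])\leq1/2\}$.

\begin{lemma}\label{lem:area}
Let $Q\in\C[z,\lambda]$ have degree at most $4$ in $z$, and let its leading
coefficient in $\lambda$ have no zero in $U$. Let $T\geq1$ and $\Lambda\geq2$,
and assume the following.
\begin{description}
\item[(a)] The set
${\cal C}=\{(z,\lambda)\mid\lambda\neq0,\ Q=\partial_\lambda Q=0\}$
satisfies $\sum_{(z,\lambda)\in\cal C}w(\lambda)\leq\Lambda$.
\item[(b)] There is a set $Z$ of at most four points such that, whenever
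$z\in U$ and $\mathrm{dist}(z,Z)\geq1/T$, the roots of $Q(z,\cdot)$ are nonzero
and satisfy $\sum w(\lambda)\leq\Lambda$.
\end{description}
Let $E$ be the set of $\tau\in[0,1]$ at which some simple nonzero root has
$|\lambda'(\tau)/\lambda(\tau)|\geq T$. Then $E$ has measure
$|E|\leq C\sqrt\Lambda\,\log\Lambda/T$.
\end{lemma}

\begin{proof}
Let $\varepsilon=\sqrt\Lambda/T$. We may assume $\varepsilon\leq1/4$. Discard
the points of $E$ within $3\varepsilon$ of $Z$, a set of measure at most
$24\varepsilon$. Let $E_s$ consist of the remaining points at which a root as
in the statement has $s\leq w(\lambda)<2s$. By (b), the sets $E_s$ with
$s=1,2,4,\ldots$ and $s\leq\Lambda$ cover all remaining points. So it suffices
to prove $|E_s|\leq C\varepsilon$.

Fix $s$ and put
$$
 \rho=\frac{s}{T\sqrt\Lambda}\leq\varepsilon,\qquad N=\frac{2\Lambda}{s},
 \qquad\Omega=\{\lambda\neq0\mid s/2\leq w(\lambda)\leq4s\}.
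$$
Take a maximal family $\tau_1,\ldots,\tau_M\in E_s$ with mutual distances at
least $4\rho$. Then $|E_s|\leq8\rho M$. The open discs $D_j$ with center
$\tau_j$ and radius $2\rho$ are disjoint, lie in $U$, and are at distance at
least $1/T$ from $Z$. Hence, for $z\in D_j$, at most $N$ roots of $Q(z,\cdot)$
lie in $\Omega$.

Let $\mu$ be area in the coordinate $\log\lambda$, so that
$\mu(\Omega)\leq16\pi s$, and define
$$
 \alpha_j=\int_\Omega\#\{z\in D_j\mid Q(z,\lambda)=0\}\,d\mu(\lambda).
$$
Since $Q$ has degree at most $4$ in $z$, we have
$\sum_j\alpha_j\leq64\pi s$. By (a), at most $N$ discs contain a point $z$
at which $Q(z,\cdot)$ has a multiple root in $\Omega$. We claim that each of
the other discs satisfies
\begin{equation}\label{eq:alpha}
 \alpha_j\geq\frac{s^2}{128\pi\Lambda}.
\end{equation}
This gives $M\leq C\Lambda/s$, and so
$|E_s|\leq C\rho\Lambda/s=C\varepsilon$ as required.

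To prove~\eqref{eq:alpha}, continue the fast root from $\tau_j$ along each
ray, up to distance $\rho$. While the root stays in $\Omega$ it is simple, so
the continuation is possible.

\smallskip
Case (i): $s/2<w(\lambda)<4s$ along all these rays. Then the root is
holomorphic for $|z-\tau_j|<\rho$, with values in $\Omega$. By the area formula
and the subharmonicity of $|\lambda'/\lambda|^2$,
$$
 \alpha_j\geq\int_{|z-\tau_j|<\rho}|\lambda'/\lambda|^2
 \geq\pi\rho^2T^2=\frac{\pi s^2}{\Lambda}.
$$

Case (ii): $w(\lambda)$ reaches $s/2$ or $4s$ on some ray. Up to the first such
moment, $\log|\lambda|$ covers an interval $J$ of length at least $s/2$. For
$y\in J$ the circle $|\lambda|=e^y$ lies in $\Omega$, and it contains a root of
$Q(z,\cdot)$ for some $z$ with $|z-\tau_j|\leq\rho$.

As $\cal C$ is finite, $Q$ has no repeated factor involving $z$. So for all
but finitely many $y$, the solutions $z$ of $Q(z,\lambda)=0$ are locally
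holomorphic along this circle. Move $\lambda=e^{y+i\phi}$ once around it and
follow the solution just found. It either stays in $D_j$ for the whole turn or
travels a distance at least $\rho$ inside $D_j$. With
$\dot z=\lambda\,dz/d\lambda$, both alternatives give
$$
 \rho\leq\int_0^{2\pi}\sum_{z\in D_j:\ Q(z,\lambda)=0}
 \Bigl(\frac{\rho}{2\pi}+|\dot z|\Bigr)d\phi .
$$
The area formula, now in the $z$-plane, yields
$$
 \int_\Omega\sum_{z\in D_j:\ Q(z,\lambda)=0}|\dot z|^2\,d\mu
 \leq N\,\mathrm{area}(D_j)=4\pi N\rho^2 .
$$
Integrating over $y\in J$ and using Cauchy--Schwarz, we obtain
$$
 \frac s2\leq\frac{\alpha_j}{2\pi}+\sqrt{4\pi N\alpha_j}.
$$
Thus $\alpha_j\geq\min\{\pi s/2,\ s^2/(64\pi N)\}$. Since
$1\leq s\leq\Lambda$, this implies~\eqref{eq:alpha}.
\end{proof}

Let $a_i$ be the vector of those entries of row $i$ that lie in $S$, and let
$d_i$ be their number. Define
$$
 X_i=\max_{k\leq r}\frac{\|\nabla_{a_i}\lambda_k\|}{|\lambda_k|}.
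$$
The next bound does not depend on $d_i$. To achieve this we rotate $a_i$
towards an independent copy, as D.~Kane does in~\cite{Kane}.

\begin{lemma}\label{lem:row}
For all $T\geq2$, \
$\Prob\{X_i\geq2T\}\leq C\sqrt n\,\log^{3/2}(nT)/T$.
\end{lemma}

\begin{proof}
Let $e$ be the degree of $P$ in $a_i$. If $e=0$ then $X_i=0$, so assume
$e\in\{1,2\}$. Let $h$ be an independent copy of $a_i$ and put
$$
 V(A,h)=\max_k|h\rt\nabla_{a_i}\lambda_k|/|\lambda_k|.
$$
For the index $k$ defining $X_i$, the real or the imaginary part of
$\nabla_{a_i}\lambda_k/\lambda_k$ has norm at least $X_i/\sqrt2$. Hence, given
$A$, we have $V\geq X_i/2$ with probability at least $1/3$. Therefore
$\Prob\{X_i\geq2T\}\leq3\Prob\{V\geq T\}$.

Set
$$
 a_i(z)=\frac{(1-z^2)a_i+2zh}{1+z^2},\qquad
 h(z)=\frac{(1-z^2)h-2za_i}{1+z^2}.
$$
Let $A(z)$ be $A$ with $a_i$ replaced by $a_i(z)$, and let
$$
 Q(z,\lambda)=(1+z^2)^eP(A(z),\lambda).
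$$
For real $\tau$, the pair $(A(\tau),h(\tau))$ has the law of $\xi=(A,h)$.
Moreover $a_i'(\tau)=\frac2{1+\tau^2}h(\tau)$, and the factor is at least $1$ on
$[0,1]$. By Fubini's theorem,
\begin{equation}\label{eq:fubini}
 \Prob\{V\geq T\}\leq\bfE|E|,
\end{equation}
where $E$ is the set attached to $Q$ in Lemma~\ref{lem:area}. We now check the
hypotheses of that lemma.

The polynomial $Q$ has integer coefficients in $(\xi,z,\lambda)$. Its leading
coefficient in $\lambda$ is $(1+z^2)^e$, of modulus at least $1/16$ on $U$.
Both $Q$ and $\partial_\lambda Q$ have degree $2e\leq4$ in $z$. Let
$R(\xi,\lambda)$ be their resultant with respect to $z$.

We claim that $R\neq0$. For generic $\xi$ the roots of
$Q(0,\cdot)=P(A,\cdot)$ are simple. Also $Q(\pm\sqrt{-1},\cdot)\neq0$, because
this is the part of $P$ of degree $e$ in $a_i$, evaluated at
$2(a_i\pm\sqrt{-1}\,h)$. For such $\xi$, consider an irreducible common factor
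of $Q$ and $\partial_\lambda Q$. Its leading coefficient in $\lambda$ divides
$(1+z^2)^e$. If the factor involves $\lambda$, it therefore produces a multiple
root at $z=0$. If it does not, it makes $Q(\pm\sqrt{-1},\cdot)$ vanish. Both are
excluded, which proves the claim.

The Sylvester matrix has order at most $8$. So $R$ has degree at most $16n$ in
$\xi$ and at most $8n$ in $\lambda$, and the moduli of its integer coefficients
add up to at most $n^{Cn}$. By (F1) and the Gaussian tail bound, the following
hold outside an event of probability $C/T$:
\begin{itemize}
\item all entries of $\xi$ have modulus at most $nT$;
\item $P(A,0)$, and the highest and lowest coefficients of $R$ in $\lambda$
that are not identically zero, have modulus at least $(nT)^{-16n}$;
\item the roots of $P(A,\cdot)$ are simple.
\end{itemize}
Assume all this, and put $\Lambda=Cn\log(nT)$ with $C$ large enough.

If $(z,\lambda)\in\cal C$ then $R(\xi,\lambda)=0$. Each $\lambda$ occurs with at
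most four values of $z$, since $Q(\cdot,\lambda)$ and
$\partial_\lambda Q(\cdot,\lambda)$ do not both vanish at $z=0$. Thus (F2),
applied to $R(\xi,\cdot)$, gives (a).

For (b), let $Z$ be the set of zeros of $Q(\cdot,0)$. If $z\in U$ and
$\mathrm{dist}(z,Z)\geq1/T$, then $|z-\zeta|\geq|\zeta|/(3T)$ for each
$\zeta\in Z$. Consequently $|Q(z,0)|\geq(3T)^{-4}|P(A,0)|$. Now (F2), applied
to $Q(z,\cdot)$, gives (b).

Lemma~\ref{lem:area} and~\eqref{eq:fubini} show that
$\Prob\{V\geq T\}\leq C/T+C\sqrt\Lambda\log\Lambda/T$. The statement follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:roots}]
We may assume $S\neq\emptyset$. With probability at least $1-1/t$, all entries
of $A$ have modulus at most $3\sqrt{\log(nt)}$. On this event
\eqref{eq:formula} and Cauchy--Schwarz give
$$
 \min\{t,\cc(P,A)\}\leq3\sqrt{\log(nt)}\ \sum_{i\in[n]}\sqrt{d_i}\,
 \min\{t,X_i\}.
$$
Integrating the bound of Lemma~\ref{lem:row} yields
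$\bfE\min\{t,X_i\}\leq C\sqrt n\log^{5/2}(nt)$. Since
$\sum_i\sqrt{d_i}\leq\sqrt{n|S|}$, Markov's inequality completes the proof.
\end{proof}

\section{Eigenvalue and Singular Value Computation}

View $\det(\lambda I-A)$ and $\det(\lambda I-A\rt A)$ as polynomials on
$\MM_S\times\C$, and divide each by the largest possible power of $\lambda$.
Call the results $P_{\mathsf{eig}}$ and $P_{\mathsf{sv}}$. The roots removed
are zeros forced by the pattern, and componentwise perturbations do not move
them. Since singular values are square roots of the roots of
$P_{\mathsf{sv}}$, the two condition numbers of the introduction are
$$
 \ce(A)=\cc(P_{\mathsf{eig}},A),\qquad
 \cs(A)=\tfrac12\cc(P_{\mathsf{sv}},A).
$$

\begin{theorem}\label{th:upper}
Let $S\subseteq[n]^2$ be nonempty, $A\in\RR_S$, and $\cc\in\{\ce,\cs\}$. For
all $t\geq2$,
$$
 \Prob\{\cc(A)\geq t\}\leq C\,n\sqrt{|S|}\ \frac{\log^3(nt)}{t}.
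$$
\end{theorem}

\begin{corollary}\label{cor:upper}
Under the same hypotheses,
$$
 \bfE(\log_+\cc(A))\leq\log n+\tfrac12\log|S|+3\log\log n+C .
$$
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
It is enough to show that both polynomials are tame. Up to sign, the
coefficient of $\lambda^{n-k}$ in $\det(\lambda I-A)$ is the sum of the
principal $k\times k$ minors of $A$. In $\det(\lambda I-A\rt A)$ it is the sum
of the squares of all $k\times k$ minors. This gives conditions (i) and (ii) of
Definition~\ref{def:tame}.

If $P_{\mathsf{eig}}$ has degree $r$, some principal $r\times r$ minor is not
identically zero. So the digraph of $S$ contains disjoint cycles covering
exactly $r$ vertices. Give the entries on the $p$th cycle the value $p$, and
set all others to zero. The resulting matrix has $r$ distinct nonzero
eigenvalues.

If $P_{\mathsf{sv}}$ has degree $r$, then $S$ contains $r$ positions in
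distinct rows and columns. Give them the values $1,\ldots,r$ and set the other
entries to zero. This proves (iii) in both cases.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
Let $t_0=n\sqrt{|S|}\log^3n$. The expectation is at most
$\log t_0+\int_{t_0}^\infty\Prob\{\cc(A)\geq t\}\,dt/t$. By
Theorem~\ref{th:upper} the integral is at most
$C\log^3(nt_0)/\log^3n$, which is bounded.
\end{proof}

\section{The Worst Patterns}

We now show that, as a function of $n$, Theorem~\ref{th:upper} cannot be
improved by more than logarithmic factors.

\begin{theorem}\label{th:lower}
For each $\cc\in\{\ce,\cs\}$ and all large $n$ there is an explicit pattern
$S\subseteq[n]^2$ such that $A\in\RR_S$ is almost surely invertible and
$$
 \Prob\left\{\cc(A)\geq\frac{n^2}{\log^3n}\right\}\geq1-\frac{C}{\log n}.
$$
\end{theorem}

Together with Corollary~\ref{cor:upper}, this yields~\eqref{eq:main} in the
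following form.

\begin{corollary}
For $\cc\in\{\ce,\cs\}$ and all large $n$,
$$
 \Bigl|\max_{S\subseteq[n]^2}\bfE(\log_+\cc(A))-2\log n\Bigr|
 \leq3\log\log n+C .
$$
\end{corollary}

To describe the patterns, let
$$
 m=\lfloor n/3\rfloor,\qquad\Delta=\lceil\log^3m\rceil,\qquad
 K=\bigl\lfloor\sqrt{m/(2\Delta)}\bigr\rfloor,\qquad\ell=K\Delta .
$$
Let $L$ be a block diagonal random matrix of order $m$. It has $K$ Gaussian
lower triangular blocks, of orders $\ell_k=\ell+k\Delta$ for $k\in[K]$, and is
completed with Gaussian $1\times1$ blocks. There is room for this because
$\sum_k\ell_k\leq2K^2\Delta\leq m$. Let $L'$ be a copy of $L$ and let
$G,B_1,B_2,B_3$ be full standard Gaussian matrices of order $m$, all
independent. We use
\begin{equation}\label{eq:patterns}
 A_{\mathsf{eig}}=\begin{pmatrix}0&L\\G&0\end{pmatrix},\qquad
 A_{\mathsf{sv}}=\begin{pmatrix}L&0&0\\B_1&G&0\\B_3&B_2&L'\end{pmatrix},
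\end{equation}
each completed to order $n$ with Gaussian $1\times1$ diagonal blocks. These
extra blocks play no role.

Let $s_1\leq\cdots\leq s_m$ be the singular values of $L$, and put $s_0=0$.
Call $k\in[K]$ {\em $\eta$-isolated} if
$$
 s_k\leq\eta,\qquad s_{k-1}\leq\eta s_k,\qquad s_k\leq\eta s_{k+1}.
$$

\begin{lemma}\label{lem:gaps}
Fix $C_0>0$ and let $\eta=m^{-C_0}$. With probability $1-\Oh(1/\log m)$, at
least $2K/3$ indices are $\eta$-isolated.
\end{lemma}

\begin{proof}
We use the recursion of~\cite{VT}, with one or two right-hand sides. Let $L_k$
be the $k$th block, with entries $l_{ij}$. Let $Y=L_k^{-1}B$, where $B$ is an
independent standard Gaussian $\ell_k\times q$ matrix. Denote the rows of $Y$
by $Y_i$ and put $\Phi_i=I_q+\sum_{j\leq i}Y_j\rt Y_j$.

Given the previous rows, $l_{ii}Y_i=B_i-\sum_{j<i}l_{ij}Y_j$ has law
$N(0,\Phi_{i-1})$ and is independent of $l_{ii}$. Also
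$\det\Phi_i/\det\Phi_{i-1}=1+Y_i\Phi_{i-1}^{-1}Y_i\rt$. Hence
$$
 \Theta_{k,q}:=\tfrac12\log\det(I_q+Y\rt Y)
$$
is a sum of $\ell_k$ independent copies of
$\frac12\log(1+\chi_q^2/\chi_1^2)$, the two chi-squares being independent.
This variable has exponential tails. Its mean is
$\frac12(\psi(\frac{q+1}2)-\psi(\frac12))$, with $\psi$ the digamma function.
The mean equals $\log2$ for $q=1$ and $1$ for $q=2$. By Bernstein's inequality,
with probability $1-\Oh(1/m)$ all $\Theta_{k,q}$ are within
$\sqrt\ell\log m$ of their means.

Let $u_k\geq v_k$ be the two largest singular values of $L_k^{-1}$. For $q=1$
we have $u_k|g|\leq\|Y\|\leq u_k\|B\|$, with $g$ standard Gaussian. For $q=2$ we
have $\det(Y\rt Y)\geq u_k^2v_k^2(\det G_2)^2$, with $G_2$ a standard Gaussian
$2\times2$ matrix. Each of $|g|$ and $|\det G_2|$ is below $1/m$ with
probability $\Oh(1/m)$. So, with probability $1-\Oh(m^{-1/2})$, for all $k$,
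$$
 |\log u_k-\Theta_{k,1}|\leq2\log m,\qquad
 \log(u_kv_k)\leq\Theta_{k,2}+\log m .
$$
Since $\ell\leq\ell_k\leq2\ell$ and $2(1-\log2)<0.62$, it follows for large $m$
that
$$
 \log u_k\geq0.69\,\ell,\qquad\log v_k\leq0.62\,\ell .
$$
The $1\times1$ blocks all exceed $m^{-2}$ in modulus with probability
$1-\Oh(1/m)$. On these events, $s_1,\ldots,s_K$ are the numbers $1/u_k$ in some
order, $s_K\leq\eta$, and $s_K\leq\eta s_{K+1}$.

Call block $k$ {\em crowded} if
$|\Theta_{k,1}-\Theta_{k',1}|\leq(C_0+4)\log m$ for some $k'\neq k$. Each
uncrowded block gives an isolated index. On the events above, only
$\Oh(\sqrt\ell\log m/\Delta)$ values of $k'$, those nearest to $k$, can crowd
block $k$. By independence and the Berry--Esseen theorem, each does so with
probability $\Oh(\log m/\sqrt\ell)$. The expected number of crowded blocks on
these events is therefore $\Oh(K\log^2m/\Delta)=\Oh(K/\log m)$. Markov's
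inequality finishes the proof.
\end{proof}

For a square matrix $Y$, we write from now on $Y_j$ for its leading $j\times j$
submatrix, and $p_j(Y)=\det Y_j/\det Y_{j-1}$ for its $j$th pivot. It is well
known that pivots approximate the spectrum of a graded matrix
(see~\cite{Stewart}). We need this fact for derivatives.

\begin{lemma}\label{lem:graded}
There is an absolute constant $C_1$ with the following property. Let $M\geq2$
and $\eta\leq M^{-C_1}$. Let $Y$ be a real matrix with
$\|Y\|,\|Y_{j-1}^{-1}\|,\|Y_j^{-1}\|\leq M$. Let $D=\diag(\delta_i)$ be
positive, with $\delta_i\geq\delta_j/\eta$ for $i<j$ and
$\delta_i\leq\eta\delta_j$ for $i>j$. Let $D'=\diag(\delta_i')$ satisfy the same
conditions. Then $DY$ has a real eigenvalue, and $D'YD$ has a singular value,
each of which is an analytic function $\theta\neq0$ near $Y$ satisfying
$$
 \left|\frac{\partial\log|\theta|}{\partial y_{ab}}
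 -\frac{\partial\log|p_j|}{\partial y_{ab}}\right|\leq\frac1M
 \qquad\mbox{for all $a,b$.}
$$
\end{lemma}

\begin{proof}
In the first case put ${\cal D}=D/\delta_j$ and ${\cal Y}=Y$. In the second put
$$
 {\cal D}=\diag\bigl((D'/\delta_j')^2,(D/\delta_j)^2\bigr),\qquad
 {\cal Y}=\begin{pmatrix}0&Y\\Y\rt&0\end{pmatrix}.
$$
The eigenvalues $\nu$ of $\cal DY$ are, up to a constant factor, the
eigenvalues of $DY$ or plus and minus the singular values of $D'YD$. Split the
indices into $I_+,I_0,I_-$ according as the entry of $\cal D$ is at least
$1/\eta$, equal to $1$, or at most $\eta$.

Let $Y$ now vary in the complex ball of radius $1/(2M)$ about its given value.
The three norms in the statement stay below $2M$. Hence $p=p_j(Y)$ satisfies
$1/(2M)\leq|p|\leq10M^3$, since $1/p$ is an entry of $Y_j^{-1}$. Let
$|\nu-p|\leq1/(4M)$.

Multiply the rows of ${\cal Y}-\nu{\cal D}^{-1}$ indexed by $I_-$ by the
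corresponding entries of $\cal D$. The result differs by $\eta M^{\Oh(1)}$, in
norm, from
$$
 \begin{pmatrix}
 {\cal Y}_{++}&{\cal Y}_{+0}&{\cal Y}_{+-}\\
 {\cal Y}_{0+}&{\cal Y}_{00}-\nu I&{\cal Y}_{0-}\\
 0&0&-\nu I\end{pmatrix}.
$$
In this matrix the principal submatrix on $I_+\cup I_-$ has an inverse of norm
$M^{\Oh(1)}$. Its Schur complement is $p-\nu$ in the first case and
$\left(\begin{smallmatrix}-\nu&p\\p&-\nu\end{smallmatrix}\right)$ in the second.

So, for $C_1$ large, the eigenvalues of $\cal DY$ in the disc
$|\nu-p|\leq1/(4M)$ are the zeros of a holomorphic function within
$\eta M^{\Oh(1)}$ of $p-\nu$ or of $\nu^2-p^2$. By Rouch\'e's theorem there is
exactly one zero $\nu(Y)$. It is simple, and
$|\nu(Y)/p-1|\leq\eta M^{\Oh(1)}$. It depends holomorphically on $Y$ and, by
uniqueness, is real for real $Y$. Cauchy's estimate for $\log(\nu(Y)/p)$ gives
the statement.
\end{proof}

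The last lemma says that, among $K/3$ pivots of a Gaussian matrix, one is very
sensitive.

\begin{lemma}\label{lem:pivots}
Let $W$ be a standard Gaussian matrix of order $m'\leq2m$. Let $J$ be a fixed
set of at least $K/3$ integers in $[m/2,m']$. For $j\in J$, let
$\Pi_j,\Pi_j':\R^j\to\R^m$ be fixed partial isometries of rank at least $m/2$,
and let $\nabla_j$ be the gradient of $\log|p_j(W)|$ with respect to $W_j$.
Let $G=(g_{ab})$ be a standard Gaussian matrix of order $m$, possibly dependent
on $W$. With probability $1-\Oh(1/\log m)$, some $j\in J$ satisfies
$$
 \sum_{a,b\in[m]}|g_{ab}|\,\bigl|(\Pi_j'\nabla_j\Pi_j\rt)_{ab}\bigr|
 \geq\frac{m^2}{C\log^{5/2}m}.
$$
\end{lemma}

\begin{proof}
Let $x_j\in\R^j$ be annihilated by the first $j-1$ rows of $W_j$, and
$y_j\in\R^j$ by its first $j-1$ columns, both with last coordinate $1$. Then
$p_j$ is the product of the last row of $W_j$ with $x_j$, and
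$dp_j=y_j\rt(dW_j)x_j$.

Put $\zeta_j=p_j/\|x_j\|$. Given the first $j-1$ rows of $W$, this variable is
$N(0,1)$, and it depends only on the first $j$ rows. So the $\zeta_j$ are
independent standard Gaussians. With hats denoting unit vectors,
$$
 \nabla_j=\frac{\|y_j\|}{\zeta_j}\ \hat y_j\hat x_j\rt .
$$
Each of $\hat x_j,\hat y_j$ is, up to sign, uniform on the sphere of $\R^j$.
The last coordinate of $\hat y_j$ is $1/\|y_j\|$. Hence, with probability
$1-\Oh(1/m)$, we have $\|y_j\|\geq C^{-1}\sqrt{m/\log m}$ for all $j\in J$.

The rows of $\Pi_j$ have norm at most $1$, and their squared norms add up to at
least $m/2$. Thus $\bfE\|\Pi_j\hat x_j\|_1\geq\sqrt m/C$. The function
$x\mapsto\|\Pi_jx\|_1$ is $\sqrt m$-Lipschitz. By L\'evy's inequality,
$\|\Pi_j\hat x_j\|_1\geq\sqrt m/C$ for all $j\in J$, except with exponentially
small probability. The same holds for $\Pi_j'\hat y_j$.

The matrix with entries $|g_{ab}|-\sqrt{2/\pi}$ has independent centered
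subgaussian entries. Its norm is therefore at most $C\sqrt m$, again except
with exponentially small probability. Consequently
$$
 \sum_{a,b}|g_{ab}|\,|(\Pi_j'\hat y_j)_a|\,|(\Pi_j\hat x_j)_b|
 \geq\sqrt{2/\pi}\,\|\Pi_j'\hat y_j\|_1\|\Pi_j\hat x_j\|_1-C\sqrt m
 \geq m/C .
$$
Finally, $\min_{j\in J}|\zeta_j|\leq\sqrt{\log m}/K$ except with probability
$\exp(-\sqrt{\log m}/C)$. For the minimizing $j$, the sum in the statement is
at least $m^{3/2}K/(C\log m)$. It remains to note that
$K\geq\sqrt m/(C\log^{3/2}m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Both matrices in~\eqref{eq:patterns} are almost surely invertible. Put $M=m^5$
and $\eta=M^{-C_1}$. By Lemma~\ref{lem:gaps}, with probability
$1-\Oh(1/\log m)$ the set $\cal K$ of indices that are $\eta$-isolated for both
$L$ and $L'$ has at least $K/3$ elements. Condition on such $L,L'$, and take
singular value decompositions $L=U\Sigma V\rt$ and $L'=U'\Sigma'V'{}\rt$.

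In each case below a standard Gaussian matrix $W$ of order at most $2m$
appears. By (F3) we may assume $\|W\|\leq m$ and $\|W_j^{-1}\|\leq m^2$ for all
$j$, at the cost of probability $\Oh(m^{-1/2})$.

\smallskip
Case (i): eigenvalues. Order $\Sigma$ decreasingly and let $W=V\rt GU$. The
eigenvalues of $A_{\mathsf{eig}}$ are $\pm\sqrt\theta$, where $\theta$ runs over
the eigenvalues of $LG$. The latter matrix is similar to $\Sigma W$.

For $k\in\cal K$, apply Lemma~\ref{lem:graded} with $D=\Sigma$, $Y=W$ and
$j=m-k+1$. It yields a real eigenvalue $\theta$ such that
$$
 \nabla_G\log|\theta|=\Pi_j'\nabla_j\Pi_j\rt+F,\qquad\|F\|_F\leq m^{-4}.
$$
Here $\Pi_j'$ and $\Pi_j$ consist of the first $j$ columns of $V$ and of $U$,
and $\|\ \|_F$ is the Frobenius norm. The logarithmic derivatives of
$\sqrt\theta$ are half those of $\theta$, and are real.

\smallskip
Case (ii): singular values. Order $\Sigma$ and $\Sigma'$ increasingly. Multiply
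$A_{\mathsf{sv}}$ by $\diag(U\rt,I,U'{}\rt)$ on the left and by $\diag(V,I,V')$
on the right. The result is
$$
 \diag(\Sigma,I,I)\ H\ \diag(I,I,\Sigma'),\qquad
 H=\begin{pmatrix}I&0&0\\\tilde B_1&G&0\\\tilde B_3&\tilde B_2&I\end{pmatrix},
$$
and $W=\left(\begin{smallmatrix}G&\tilde B_1\\
\tilde B_2&\tilde B_3\end{smallmatrix}\right)$ is standard Gaussian.

Let $H^{(k)}$ be obtained from $H$ by deleting the first $k$ rows of the first
block row and the first $k$ columns of the third block column. After
permutations, $H^{(k)}$ is block triangular with diagonal blocks
$I,W_{m+k},I$. So $\det H^{(k)}=\pm\det W_{m+k}$, and for large $m$ both $H$
and $(H^{(k)})^{-1}$ have norm at most $M$.

For $k\in\cal K$, sort the rows and columns of $H$ by decreasing scale factors.
The leading submatrices of orders $3m-k$ and $3m-k+1$ are then $H^{(k)}$ and
$H^{(k-1)}$, up to permutations. The corresponding pivot is
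$\pm1/p_{m+k}(W)$. Lemma~\ref{lem:graded} yields a singular value $\theta$ of
$A_{\mathsf{sv}}$ such that, with $j=m+k$,
$$
 \nabla_G\log\theta=-\Pi_j\nabla_j\Pi_j\rt+F,\qquad\|F\|_F\leq m^{-4}.
$$
Here $\Pi_j$ is the projection onto the first $m$ coordinates.

\smallskip
In both cases we use the lower bound stated after~\eqref{eq:formula}, keeping
only the entries of $G$. The term $F$ contributes at most
$\|G\|_F\|F\|_F\leq1$. The set of indices $j$ and the maps $\Pi_j,\Pi_j'$ depend
only on $L,L'$, so Lemma~\ref{lem:pivots} applies. With probability
$1-\Oh(1/\log m)$ it gives
$$
 \cc(A)\geq\frac{m^2}{C\log^{5/2}m}-1 ,
$$
which exceeds $n^2/\log^3n$ for large $n$.
\end{proof}

\section{Additional Remarks}\label{sec:final}

\noindent{\bf (1)\quad}
If $u,v$ are unit singular vectors for $\sigma$, then
$\partial\sigma/\partial a_{ij}=u_iv_j$. Hence
$\cs(A)\leq\|A\|_F/\sigma_{\min}$. For the full pattern, (F3) now gives
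$\bfE(\log_+\cs(A))\leq\frac32\log n+C$. By Theorem~\ref{th:lower}, prescribing
zeros can thus make the singular values more sensitive, by a factor $\sqrt n$
up to logarithms.

\medskip\noindent{\bf (2)\quad}
Summing by rows also improves the bounds of~\cite{CC09}. Suppose that $\MM_S$
contains an invertible matrix. Then $\det A=a_i\rt q$ with $q$ independent of
$a_i$, so $\|\nabla_{a_i}\log|\det A|\,\|$ has the law of $1/|g|$ for a standard
Gaussian $g$. Using this in place of Lemma~\ref{lem:row} in the proof of
Theorem~\ref{th:roots}, we get for the condition number $\cd$ of the determinant
$$
 \Prob\{\cd(A)\geq t\}\leq C\sqrt{n|S|}\ \frac{\log^{3/2}(nt)}{t}
 \qquad(t\geq2).
$$
Insert this into the Cramer's rule arguments of~\cite{CC09}. Over all such
patterns, the expected logarithms for the determinant, linear systems and
inversion were bounded there by $4\log n$, $5\log n$ and $6\log n$, plus a
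constant. The coefficients become $3/2$, $5/2$ and $7/2$, with an additive
$\Oh(\log\log n)$.

\medskip\noindent{\bf (3)\quad}
The patterns in~\eqref{eq:patterns} have of the order of $n^2$ nonzero entries.
We do not know whether the factor $n\sqrt{|S|}$ in Theorem~\ref{th:upper} is
optimal for much sparser ones. Also, our results measure the first-order
sensitivity of the problems. Turning them into error bounds for an algorithm
would require a componentwise error analysis of that algorithm.

{\small
\begin{thebibliography}{99}

\bibitem{Ahlfors} L.V.~Ahlfors. {\em Conformal Invariants: Topics in Geometric
Function Theory}. McGraw-Hill, 1973.

\bibitem{BGKS} J.~Banks, J.~Garza-Vargas, A.~Kulkarni, and N.~Srivastava.
Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely
continuous perturbations. arXiv:2005.08930.

\bibitem{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm
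inequalities for polynomials over convex bodies in $\R^n$.
{\em Math. Res. Lett.}, 8:233--248, 2001.

\bibitem{CC09} D.~Cheung and F.~Cucker. Componentwise condition numbers of
random sparse matrices. {\em SIAM J. Matrix Anal. Appl.}, 31:721--731, 2009.

\bibitem{CC15} D.~Cheung and F.~Cucker. Smoothed analysis of componentwise
condition numbers for sparse matrices. arXiv:1302.6004.

\bibitem{Cook} N.~Cook. Lower bounds for the smallest singular value of
structured random matrices. arXiv:1608.07347.

\bibitem{DG} J.~Demmel and W.~Gragg. On computing accurate singular values and
eigenvalues of matrices with acyclic graphs. {\em Linear Algebra Appl.},
185:203--217, 1993.

\bibitem{DGESVD} J.~Demmel, M.~Gu, S.~Eisenstat, I.~Slapni\v car,
K.~Veseli\'c, and Z.~Drma\v c. Computing the singular value decomposition with
high relative accuracy. {\em Linear Algebra Appl.}, 299:21--80, 1999.

\bibitem{DK} J.~Demmel and W.~Kahan. Accurate singular values of bidiagonal
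matrices. {\em SIAM J. Sci. Statist. Comput.}, 11:873--912, 1990.

\bibitem{JSS} V.~Jain, A.~Sah, and M.~Sawhney. On the real Davies' conjecture.
{\em Ann. Probab.}, 49, 2021.

\bibitem{Kane} D.M.~Kane. The Gaussian surface area and noise sensitivity of
degree-$d$ polynomial threshold functions. {\em Comput. Complexity},
20:389--412, 2011.

\bibitem{RZ} M.~Rudelson and O.~Zeitouni. Singular values of Gaussian matrices
and permanent estimators. arXiv:1301.6268.

\bibitem{SST} A.~Sankar, D.A.~Spielman, and S.-H.~Teng. Smoothed analysis of
the condition numbers and growth factors of matrices.
{\em SIAM J. Matrix Anal. Appl.}, 28:446--476, 2006.

\bibitem{SSZ} R.~Shah, N.~Srivastava, and E.~Zeng. Sparse pseudospectral
shattering. arXiv:2411.19926.

\bibitem{Stewart} G.W.~Stewart. On the eigensystems of graded matrices.
{\em Numer. Math.}, 90:349--370, 2001.

\bibitem{VT} D.~Viswanath and L.N.~Trefethen. Condition numbers of random
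triangular matrices. {\em SIAM J. Matrix Anal. Appl.}, 19:564--581, 1998.

\end{thebibliography}
}

\end{document}
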